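\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Separate Transversality Conditions for Higher-Order\\
Infinite Horizon Variational Problems on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weak maximizers of scalar infinite horizon variational problems of order $r$ on an arbitrary time scale unbounded above. The Euler--Lagrange equation needs no hypothesis at infinity. Under an integrable bound on the loss caused by independent relative errors in the arguments of the Lagrangian, we determine up to which order the $r$ boundary terms must vanish at infinity one by one. Each of them tends to zero if $r\le2$, and each tends to zero along a sequence if $r\le3$. Both bounds are sharp: the first statement fails on the reals for every $r\ge3$, and the second fails on the integers for every $r\ge4$. Under the same hypothesis, and in every order, the second statement holds on the reals and the first holds on $q^{\mathbb{N}_0}$ for $q>2+\sqrt5$.
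\end{abstract}

\section{Introduction}

We are concerned with the maximization, over an unbounded time scale, of a delta integral whose Lagrangian depends on derivatives up to order $r$. Such problems come from economics, where time scales allow continuous, evenly spaced and unevenly spaced decisions to be treated together \cite{Atici}. Since the integral may diverge, optimality is understood as weak maximality in the sense of Brock \cite{Brock}. The Euler--Lagrange equation has order $2r$ and only $r$ initial values are prescribed, so one looks for $r$ conditions at infinity.

Martins and Torres \cite[Theorem~3.1]{MT}, building on \cite{MMT,OCN,CN}, obtained $r$ such conditions. They have the form
\begin{equation}\label{MTcond}
\liminf_{t\to+\infty}A_j(t)=0,\qquad j=0,\dots,r-1,
\end{equation}
where $A_j$ is the product of the $j$th derivative of the maximizer and its conjugate momentum. Their theorem requires an affine forward jump operator when $r\ge2$, and three hypotheses on the interchange of limits which, as they point out, cannot be checked in advance. We shall see that these hypotheses, imposed on every variation as their proof requires, force all the momenta to be identically zero for large $t$ (Remark~\ref{rem:MT}).

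For first-order problems, checkable hypotheses are known. Ekeland and Scheinkman \cite{ES} and Kamihigashi \cite{Kam} use an integrable bound on the loss caused by rescaling the optimal path; see \cite{BDP} for a recent version. In order $r$, rescaling gives information only on the sum $A_0+\dots+A_{r-1}$ (Example~\ref{ex:hom}). The conditions of Khlopin \cite{Khl} need no asymptotic assumptions, but are of another kind: they locate the initial costate among limiting gradients of the payoff. To our knowledge, it has not been determined when a loss bound makes the $r$ terms vanish separately.

Our aim is to answer this question. In Theorem~\ref{main} we remove the restriction on the time scale, and we replace the three hypotheses of \cite{MT} by one loss bound, condition $(B)$. This condition follows from inequalities on the Lagrangian alone (Corollary~\ref{cor:apriori}) and involves neither concavity nor discounting. Under $(B)$, we prove that $A_j\to0$, which is stronger than \eqref{MTcond}, when $r\le2$, and in every order when the graininess grows fast enough. We prove that $\liminf|A_j|=0$ when $r=3$, in every order in continuous time, and always for the first and the last term. Theorem~\ref{sharp} shows that the bounds on $r$ are optimal. In particular, for $r\ge3$ condition \eqref{MTcond} can fail for strictly concave quadratic problems satisfying $(B)$.

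Section~\ref{sec:prelim} contains the definitions and the statement of the problem. The two theorems are stated in Section~\ref{sec:main}: the lemmas are proved in Section~\ref{sec:lemmas}, Theorem~\ref{main} is deduced in Section~\ref{sec:proof}, and its hypotheses are discussed in Section~\ref{sec:remarks}. The examples of Section~\ref{sec:examples} prove Theorem~\ref{sharp}, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\T$ be a time scale, that is, a nonempty closed subset of $\R$, with $\sup\T=+\infty$, and fix $a\in\T$. We write $\sigma(t)=\inf\{s\in\T:s>t\}$, $\mu(t)=\sigma(t)-t$ and $g^\sigma=g\circ\sigma$, and $g^\Delta$ for the delta derivative \cite{BP1}. Intervals of time are intersected with $\T$. The symbol $\int_s^t$ denotes the Lebesgue delta integral over $[s,t[$ \cite[Chapter~5]{BP2}. A point $t$ has measure $\mu(t)$, so a relation valid almost everywhere (a.e.) is valid at every right-scattered point, that is, wherever $\mu>0$. A locally Lipschitz function is delta differentiable a.e.\ and is the integral of its derivative, and $(gh)^\Delta=g^\Delta h^\sigma+gh^\Delta$ a.e.\ for two such functions \cite{CV}. Relations involving derivatives are understood a.e. ``Of constant sign'' means nonnegative throughout or nonpositive throughout.

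A \emph{node} of a continuous function $g$ is a point where $gg^\sigma\le0$. A finite accumulation point of nodes is a zero of $g$, so the nodes form a closed set. If $s<t$ and $g(s)g(t)<0$, then $[s,t[$ contains a node \cite[Theorem~1.115]{BP1}. Hence, if $]s,t[$ contains no node, then $g^\sigma$ is of constant sign on $[s,t[$.

\begin{definition}
Let $r\in\mathbb{N}$. A \emph{path} on $[T,+\infty[$ is a locally Lipschitz function $\eta=(\eta_0,\dots,\eta_{r-1})$, with values in $\R^r$, such that $\eta_j^\Delta=\eta_{j+1}^\sigma$ for $0\le j\le r-2$. We call $\eta_{r-1}^\Delta$ its \emph{control} and put
$$
[\eta]=([\eta]_0,\dots,[\eta]_r):=(\eta_0^\sigma,\dots,\eta_{r-1}^\sigma,\eta_{r-1}^\Delta).
$$
Unless stated otherwise, $T=a$.
\end{definition}

A path is determined by its control and its value at one point. We consider the problem
\begin{equation}\label{problem}
\int_a^{+\infty}L(t,[y](t))\,\Delta t\longrightarrow\max,\qquad y\text{ a path},\quad y(a)\text{ given}.
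\end{equation}
Here $L(t,v)$ is measurable in $t$ and of class $C^1$ in $v=(v_0,\dots,v_r)\in\R^{r+1}$, and $L$ and $L_j:=\partial L/\partial v_j$ are bounded on bounded sets. For $\T=\R$ we have $[y]=(x,x',\dots,x^{(r)})$ with $x=y_0$. For affine $\sigma$, \eqref{problem} is the problem of \cite{MT} (Remark~\ref{rem:dictionary}), but it makes sense on every time scale.

\begin{definition}
A path $y$ with the given initial value is a \emph{weak maximizer} of \eqref{problem} if, for every path $\eta$ with $\eta(a)=0$,
$$
\liminf_{T\to+\infty}\int_a^T\big(L(t,[y+\eta])-L(t,[y])\big)\Delta t\le0 .
$$
\end{definition}

Given a path $y$, we use throughout the notation
$$
u=[y],\qquad f_j(t)=L_j(t,u(t)),\qquad E(T)=\int_T^{+\infty}\sum_{j=0}^r|f_ju_j|\,\Delta t .
$$
Our hypothesis at infinity says that relative errors of size $\varepsilon$ cost at most $\varepsilon b(t)$:
\begin{description}
\item[$(B)$] There are $\delta>0$ and an integrable function $b\ge0$ on $[a,+\infty[$ such that, for a.e.\ $t$,
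$$
L(t,v)\ge L(t,u(t))-\varepsilon b(t)
$$
whenever $0<\varepsilon\le\delta$ and $|v_j-u_j(t)|\le\varepsilon|u_j(t)|$ for $j=0,\dots,r$.
\end{description}

For a locally Lipschitz $\psi=(\psi_0,\dots,\psi_{r-1})$, set $\psi_{-1}=\psi_r=0$ and
$$
(D\psi)_j:=\psi_j^\Delta+\psi_{j-1},\qquad j=0,\dots,r.
$$
If $D\psi=0$, then $\psi_{r-1},\dots,\psi_0$ vanish in turn. For every path $\eta$, the product rule gives
\begin{equation}\label{green}
(\psi\cdot\eta)^\Delta=D\psi\cdot[\eta].
\end{equation}
We shall also need the following elementary fact.

\begin{lemma}\label{lem:log}
Let $g$ be locally Lipschitz and without zeros on $[T,+\infty[$. If $|g^\Delta|\le h\max\{|g|,|g^\sigma|\}$ with $h$ integrable, then $g$ has a finite nonzero limit at infinity.
\end{lemma}

\begin{proof}
Increase $T$ so that $\int_T^{+\infty}h\,\Delta t\le1/4$. Then $M=\max_{[T,S]}|g|$ satisfies $M\le|g(T)|+M/4$ for every $S$. Hence $|g|\le\frac43|g(T)|$ and $\int_T^{+\infty}|g^\Delta|\Delta t\le\frac13|g(T)|$.
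\end{proof}

\section{Main Results}\label{sec:main}

\begin{theorem}[Euler--Lagrange Equation and Separate Transversality Conditions]\label{main}
Let $\T$ be any time scale with $\sup\T=+\infty$, and let $y$ be a weak maximizer of \eqref{problem}. Then there is a unique locally Lipschitz $p=(p_0,\dots,p_{r-1})$ with $Dp=f$, that is,
\begin{equation}\label{EL}
p_0^\Delta=f_0,\qquad p_j^\Delta=f_j-p_{j-1}\quad(1\le j\le r-1),\qquad p_{r-1}=f_r .
\end{equation}
Put $A_j=p_jy_j$ and suppose, in addition, that $(B)$ holds. Then $A_0+\dots+A_{r-1}\to0$ at infinity, and the following is true.
\begin{enumerate}
\item We have
\begin{equation}\label{strong}
\lim_{t\to+\infty}A_j(t)=0,\qquad j=0,\dots,r-1,
\end{equation}
in each of these cases:
\begin{enumerate}
\item $r\le2$;
\item $y_{r-1}^\Delta$ is of constant sign for large $t$;
\item from some point on, $\T$ is a sequence increasing to $+\infty$, and $\displaystyle\liminf_{t\to+\infty}\mu^\sigma(t)/\mu(t)>2+\sqrt5$.
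\end{enumerate}
\item For $j\in\{0,\dots,r-1\}$ we have
\begin{equation}\label{weak}
\liminf_{t\to+\infty}|A_j(t)|=0
\end{equation}
in each of these cases:
\begin{enumerate}
\item $j=0$ or $j=r-1$;
\item $r\le3$;
\item $\T$ contains a real half-line $\{t\in\R:t\ge T\}$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The restrictions on $r$ and $j$ cannot be relaxed, even for the weighted least squares Lagrangians
\begin{equation}\label{quad}
L(t,v)=-\frac12\sum_{j=0}^r w_j(t)\big(v_j-d_j(t)\big)^2,\qquad w_j>0 .
\end{equation}

\begin{theorem}[Sharpness]\label{sharp}
In each of the following cases there is a problem \eqref{problem}, with $L$ of the form \eqref{quad}, that has a unique weak maximizer. This maximizer gives the integral a finite value, satisfies $(B)$, and has the stated property.
\begin{enumerate}
\item For $\T=\Z$, any $r\ge4$ and any $k\in\{1,\dots,r-2\}$: $|A_k(t)|\to+\infty$.
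\item For $\T=\R$, any $r\ge3$ and any $k\in\{0,\dots,r-1\}$: $\liminf A_k=-\infty$ and $\limsup A_k=+\infty$. Here $L$ and the maximizer are smooth.
\end{enumerate}
\end{theorem}

Theorem~\ref{main} is proved in \S\ref{sec:proof}, after a series of lemmas. The first two follow standard lines. The main work is in Lemma~\ref{lem:three}, for the third order, and in Lemma~\ref{lem:matrix}, for growing graininess.

\subsection{Fundamental Lemmas}\label{sec:lemmas}

We begin with a version of the du Bois-Reymond lemma.

\begin{lemma}\label{lem:fund}
\begin{enumerate}
\item For every path $\eta$ on $[T,+\infty[$ there is a path that vanishes at $a$ and equals $\eta$ for large $t$.
\item Let $f=(f_0,\dots,f_r)$ be measurable and locally bounded. If $\int_a^{+\infty}f\cdot[\eta]\,\Delta t=0$ for every path $\eta$ that vanishes at $a$ and for large $t$, then $f=Dp$ for a unique locally Lipschitz $p$.
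\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the space of all $\psi$ with $(D\psi)_j=0$ for $j<r$. By successive integration, $\psi\mapsto\psi(t)$ is a bijection from $\mathcal Q$ onto $\R^r$ for each $t$. Define $\Lambda:C_c^\infty(\R)\to\mathcal Q^*$ by $(\Lambda w)(\psi)=\int_a^{+\infty}\psi_{r-1}w\,\Delta t$. If every $\Lambda w$ annihilates $\psi$, then $D\psi=0$ and $\psi=0$. Thus $\Lambda$ is onto. By \eqref{green}, a path $\zeta$ with control $w$ satisfies
\begin{equation}\label{steer}
(\psi\cdot\zeta)(t)=(\psi\cdot\zeta)(a)+(\Lambda w)(\psi),\qquad\psi\in\mathcal Q,
\end{equation}
for all $t$ beyond the support of $w$.

1. Extend $\eta$ to a path on $[a,+\infty[$. By \eqref{steer} and surjectivity, some path $\zeta$ with smooth control has $\zeta(a)=\eta(a)$ and vanishes for large $t$. Take $\eta-\zeta$.

2. By successive integration, find $\bar p$ with $(D\bar p)_j=f_j$ for $j<r$. If $\Lambda w=0$, then the path with control $w$ and initial value $0$ vanishes for large $t$. The hypothesis and \eqref{green} then give $\int_a^{+\infty}(f_r-\bar p_{r-1})w\,\Delta t=0$. So this linear functional of $w$ factors through $\Lambda$, which means that $f_r-\bar p_{r-1}=\psi_{r-1}$ a.e.\ for some $\psi\in\mathcal Q$. Take $p=\bar p+\psi$. Uniqueness holds because $D$ is injective.
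\end{proof}

\emph{In the rest of this subsection, $y$ is a weak maximizer satisfying $(B)$, and $p$ satisfies \eqref{EL}.} A path $\eta$ is called \emph{$C$-dominated} on an interval if $|[\eta]_j|\le C|u_j|$ a.e.\ on it, for $j=0,\dots,r$. The next lemma is the perturbation argument of \cite{ES,Kam}, applied to all dominated paths.

\begin{lemma}\label{lem:dom}
We have $E(a)<+\infty$. If $\eta$ is a $C$-dominated path on $[T,+\infty[$, then $|(p\cdot\eta)(T)|\le CE(T)$. In particular,
\begin{equation}\label{sum}
|A_0+\dots+A_{r-1}|\le E .
\end{equation}
\end{lemma}

\begin{proof}
Taking $v_j=u_j-\varepsilon|u_j|\operatorname{sgn}f_j$ in $(B)$ and letting $\varepsilon\to0$ gives $\sum_j|f_ju_j|\le b$. Let $\tilde\eta$ vanish at $a$ and equal $\eta$ for large $t$. For large $S$ and small $\varepsilon>0$, weak maximality and $(B)$ give
$$
\int_a^S\big(L(t,u+\varepsilon[\tilde\eta])-L(t,u)\big)\Delta t\le\varepsilon C\int_S^{+\infty}b\,\Delta t .
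$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. By \eqref{green}, $(p\cdot\eta)(S)\le C\int_S^{+\infty}b\,\Delta t$. The same holds for $-\eta$, so $p\cdot\eta\to0$. Therefore $(p\cdot\eta)(T)=-\int_T^{+\infty}f\cdot[\eta]\,\Delta t$, and the estimate follows. For \eqref{sum}, take $\eta=y$.
\end{proof}

We next treat the terms for which oscillation plays no role. Item~2 is an estimate of Hardy type. The use of a logarithmic derivative in item~3 is familiar from the strong limit-point theory of differential expressions (see, e.g., \cite{Everitt}).

\begin{lemma}[Nonoscillating and extreme terms]\label{lem:mono}
\begin{enumerate}
\item Suppose that $|y_j|\ge c>0$ for large $t$. If $j=0$, or if $y_j$ is of constant sign for large $t$, then $p_j\to0$.
\item If $1\le m\le r$ and $u_m$ is of constant sign for large $t$, then, for all $j<m$, $A_j\to0$ and $p_ju_{j+1}$ is integrable.
\item Condition \eqref{weak} holds if $j=0$, if $j=r-1$, or if $y_j$ is of constant sign for large $t$.
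\end{enumerate}
\end{lemma}

\begin{proof}
1. For $j=0$, apply Lemma~\ref{lem:dom} to the path $(1,0,\dots,0)$. For $j>0$, assume by symmetry that $y_j\ge c$. Then $y_i\to+\infty$ for $i<j$. For large $T$, let $\eta$ have zero control, $\eta_j(T)=1$ and $\eta_i(T)=0$ for $i\ne j$. Then $\eta_i=0$ for $i>j$, and successive integration gives $0\le c\eta_i\le y_i$ on $[T,+\infty[$ for $i\le j$. Hence $|p_j(T)|\le E(T)/c$.

2. The functions $y_{m-1},\dots,y_0$ are, in turn, eventually monotone. We use induction on $j$. The function $p_j^\Delta y_j^\sigma=f_ju_j-p_{j-1}u_j$ is integrable, by the induction hypothesis or because $p_{-1}=0$. By symmetry, assume that $y_j$ is nonnegative and monotone on $[T,+\infty[$. By item~1, either $y_j\to0$ or $p_j\to0$.

If $y_j$ is nonincreasing, put $P(t)=|p_j(T)|+\int_T^t|p_j^\Delta|\Delta s\ge|p_j(t)|$. Since $Py_j\ge0$ and $(Py_j)^\Delta=|p_j^\Delta|y_j^\sigma-P|u_{j+1}|$, the function $Pu_{j+1}$ is integrable. Moreover,
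$$
|A_j(t)|\le|p_j(S)|\,y_j(t)+\int_S^{+\infty}|p_j^\Delta|y_j^\sigma\,\Delta s,\qquad T\le S\le t .
$$
Letting $t\to+\infty$ and then $S\to+\infty$ gives $A_j\to0$.

If $y_j$ is nondecreasing and not identically zero, then $p_j\to0$, and $P(t)=\int_t^{+\infty}|p_j^\Delta|\Delta s$ is finite and at least $|p_j(t)|$. Hence $|A_j|\le Py_j\le\int_t^{+\infty}|p_j^\Delta|y_j^\sigma\Delta s\to0$. The identity $(Py_j)^\Delta=P|u_{j+1}|-|p_j^\Delta|y_j^\sigma$ shows that $Pu_{j+1}$ is integrable.

3. Suppose that $|A_j|\ge c>0$ for large $t$. If $j=0$ or $y_j$ is eventually of constant sign, then $p_j^\Delta y_j^\sigma$ is integrable (use item~2 if $j>0$), and $|p_j^\Delta|\le c^{-1}|p_j^\Delta y_j^\sigma|\,|p_j^\sigma|$. By Lemma~\ref{lem:log}, $p_j$ has a finite nonzero limit. Then $|y_j|$ is eventually bounded away from zero, contrary to item~1. If $j=r-1$, then $|y_j^\Delta|\le c^{-1}|f_ru_r|\,|y_j|$, so $y_j$ has a finite nonzero limit. Item~1 now gives $A_j\to0$, a contradiction.
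\end{proof}

For oscillating paths we use two inequalities. First,
\begin{equation}\label{node}
|A_{r-1}(s)|\le E(s)\quad\text{at every node $s$ of $y_{r-1}$.}
\end{equation}
Indeed, either $y_{r-1}(s)=0$, or $s$ is right-scattered, $|y_{r-1}(s)|\le\mu(s)|u_r(s)|$ and $p_{r-1}(s)=f_r(s)$. Second, $p_0^\Delta=f_0$ gives
\begin{equation}\label{transport}
|p_0(t)-p_0(s)|\,\min_{[s,t]}|y_0|\le E(s),\qquad s\le t .
\end{equation}

\begin{lemma}[Second order]\label{lem:two}
If $r=2$, then \eqref{strong} holds.
\end{lemma}

\begin{proof}
By \eqref{sum}, it suffices to show that $A_0\to0$. By Lemma~\ref{lem:mono}, we may assume that $y_1$ has arbitrarily large nodes. For large $t$, let $s\le t\le s'$ be the nodes of $y_1$ nearest to $t$ on each side. By \eqref{sum} and \eqref{node}, $|A_0|\le2E(s)$ at $s$ and at $s'$. Since $y_0$ is monotone on $[s,s']$, the number $|y_0(t)|$ is the minimum of $|y_0|$ on $[s,t]$ or on $[t,s']$. Hence \eqref{transport} gives $|A_0(t)|\le3E(s)$, and $s\to+\infty$ with $t$.
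\end{proof}

In the third order, the difficulty is that $y_1$ may jump over zero infinitely often. In that case we construct a dominated path that violates Lemma~\ref{lem:dom}.

\begin{lemma}[Third order]\label{lem:three}
If $r=3$, then $\liminf_{t\to+\infty}|A_1(t)|=0$.
\end{lemma}

\begin{proof}
Suppose not. After multiplying $L$ by a positive constant, we can find $T$ such that $|A_1|\ge1$ on $[T,+\infty[$ and $E(T)\le\varepsilon:=1/100$. We work on this interval. There $y_1$ and $p_1$ have no zeros, so their nodes are right-scattered, mark strict changes of sign, and have no finite accumulation point. Put $W=A_0+A_1$. We record two facts.
\begin{itemize}
\item[(i)] $W^\Delta=f_0u_0+f_1u_1+p_1u_2$. At a node of $y_2$, \eqref{node} and \eqref{sum} give $|A_2|\le\varepsilon$ and $|W|\le2\varepsilon$, and hence $A_0A_1<0$ and $|A_0|\ge1-2\varepsilon$.
\item[(ii)] At a node of $p_1$ we have $p_0p_1>0$ and $|p_0|\,|y_0^\sigma-y_0|\ge1-\varepsilon$. Indeed, \eqref{EL} gives
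$$
p_0\,|y_0^\sigma-y_0|=(p_1-p_1^\sigma)|y_1^\sigma|+\mu f_1|u_1| .
$$
The first term on the right has the sign of $p_1$ and modulus at least $|A_1^\sigma|\ge1$, while the second has modulus at most $\varepsilon$.
\end{itemize}

By Lemma~\ref{lem:mono}, $y_1$ has infinitely many nodes $c_0<c_1<\cdots$. The numbers $y_2(\sigma(c_n))$ are nonzero and alternate in sign. So the first node $t_{n+1}$ of $y_2$ in $[\sigma(c_n),+\infty[$ satisfies $t_{n+1}\le c_{n+1}$. Put $J_n=[t_n,t_{n+1}]$ for $n\ge1$.

The relations we use are unchanged if $y$ is replaced by $-y$, or $(p,f)$ by $(-p,-f)$. When working on a single $J_n$, we therefore assume that $y_1>0$ on $[t_n,c_n]$. Then $y_1$ is negative and nonincreasing on $[\sigma(c_n),t_{n+1}]$. Thus $y_0$ increases on $[t_n,c_n]$ and decreases on $[c_n,t_{n+1}]$.

\smallskip
\emph{Step 1: $y_0y_1>0$ at $t_n$ for all large $n$.}
By (i), these products are nonzero. Suppose that $y_0y_1<0$ at $t_{n+1}$, that is, $y_0(t_{n+1})>0$. Choose the sign of $p$ so that $p_0(t_{n+1})>0$. Then $p_1(t_{n+1})>0$ by (i). By \eqref{transport},
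$$
p_0(t)\,y_0(t_{n+1})\ge A_0(t_{n+1})-\varepsilon>0,\qquad t\in[c_n,t_{n+1}].
$$
By (ii), $p_1$ cannot pass from negative to positive values on this interval. Hence $p_1(c_n)>0$, so $A_1(c_n)\ge1$ and
\begin{equation}\label{lower}
W(c_n)\ge A_0(t_{n+1})+1-\varepsilon .
\end{equation}
Let $s$ be the last node of $y_2$ in $[t_n,c_n]$, so that $u_2\le0$ on $[s,c_n]$. If $p_1$ were positive on $[s,c_n]$, then (i) would give $W(c_n)\le3\varepsilon$, contrary to \eqref{lower}. So $p_1$ has a last node $\tau$ in $[s,c_n[$. There $p_1(\tau)<0$, and $p_0(\tau)<0$ by (ii). Since $p_1u_2\le0$ on $[\sigma(\tau),c_n]$, integration of $W^\Delta$ gives
$$
W(c_n)\le W(\tau)+p_1(\tau)\big(y_1^\sigma(\tau)-y_1(\tau)\big)+\varepsilon
=A_0(\tau)+p_1(\tau)y_1^\sigma(\tau)+\varepsilon\le A_0(\tau)+\varepsilon .
$$
Thus $A_0(\tau)>0$, and so $y_0(t_n)\le y_0(\tau)<0$. By \eqref{transport}, $A_0(\tau)\le|A_0(t_n)|+\varepsilon$. We have shown that $y_0y_1<0$ at $t_n$ as well, and that
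$$
|A_0(t_n)|\ge|A_0(t_{n+1})|+1-3\varepsilon .
$$
Iterating, $|A_0(t_1)|\ge n(1-3\varepsilon)$, which bounds $n$. Fix $N$ such that $y_0y_1>0$ at $t_n$ for all $n\ge N$.

\smallskip
\emph{Step 2: an affine path on $J_n$, $n\ge N$.}
Now $y_0(t_n)>0>y_0(t_{n+1})$. Interpolate $y_0$ affinely across the gaps of $\T$. Between $c_n$ and $t_{n+1}$ the resulting function is concave and decreasing, and it has one real zero $z_n$. Put $\kappa_n=(z_n-t_n)/y_0(t_n)$. Then
\begin{equation}\label{chord}
|t-z_n|\le\kappa_n|y_0(t)|\quad(t\in J_n),\qquad 1\le\kappa_n|y_1(t)|\quad(t\in J_n,\ t>z_n).
\end{equation}
For $t\le c_n$ this holds because $y_0$ increases. For $t\ge c_n$, $t\ne z_n$, concavity gives
$$
\frac{y_0(t)}{t-z_n}\le\frac{y_0(c_n)}{c_n-z_n}\le-\frac1{\kappa_n},
$$
and also $y_1(t)\le y_0(t)/(t-z_n)$ if $t>z_n$. This proves \eqref{chord}. It follows that the path $\ell^n(t)=(t-z_n,1,0)$ is $m_n$-dominated on $[t_n,t_{n+1}[$, where $m_n=\max\{\kappa_n,\max_{J_n}1/|y_1|\}$. We claim that
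\begin{equation}\label{mn}
m_n\le2|M_n|,\qquad\text{where }M_n:=(p\cdot\ell^n)(t_n).
\end{equation}

By (i), we may assume that $p_0(t_n)>0>p_1(t_n)$. Let $I=\{t\in J_n:t\le z_n\}$. By \eqref{transport}, $p_0>0$ on $[t_n,c_n]$. Applying \eqref{transport} on $[c_n,t]$, we then get $A_0\ge-\varepsilon$ on $I$. Next, $p_1<0$ on $I$. Otherwise the first node $\tau\ge t_n$ of $p_1$ would have $\sigma(\tau)\in I$ and, by (ii), $p_0(\tau)<0$. Then $\tau>c_n$ and $0\le y_0^\sigma(\tau)<y_0(\tau)$, so $|p_0|\,|y_0^\sigma-y_0|\le|A_0|\le\varepsilon$ at $\tau$, contrary to (ii).

By \eqref{green}, $p\cdot\ell^n$ differs from $M_n$ by at most $\varepsilon m_n$ on $J_n$. Using $A_0\ge-\varepsilon$ and \eqref{chord}, we obtain, for $t\in I$,
$$
\frac1{|y_1(t)|}\le-p_1(t)=-(p\cdot\ell^n)(t)-p_0(t)(z_n-t)\le|M_n|+2\varepsilon m_n .
$$
Also $|M_n|\ge\kappa_nA_0(t_n)\ge(1-2\varepsilon)\kappa_n$. Together with \eqref{chord}, these bounds give $m_n\le|M_n|+2\varepsilon m_n$, and \eqref{mn} follows.

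\smallskip
\emph{Step 3: gluing.}
At $t_n$, $n\ge N$, the vectors $(y_0,y_1)$ and $(t_n-z_n,1)$ are linearly independent, because the products of their coordinates have opposite signs. Given a unit vector $(\lambda_N,\beta_N)$, we can therefore define $(\lambda_n,\beta_n)$ for $n>N$ by requiring that
$$
\lambda_ny+\beta_n\ell^n\quad\text{and}\quad\lambda_{n-1}y+\beta_{n-1}\ell^{n-1}
$$
have the same first two components at $t_n$. Let $\eta=\lambda_ny+\beta_n\ell^n$ on $]t_n,t_{n+1}]$, and also at $t_N$ when $n=N$. If $t_n$ is right-dense, then $y_2(t_n)=0$, so $\eta_2$ is continuous there. Thus $\eta$ is a path on $[t_N,+\infty[$. Put $\lambda_{N-1}=\lambda_N$ and
$$
C_n=\max_{N\le i\le n}\big(|\lambda_i|+|\beta_i|m_i\big)>0 .
$$
If $t_n$ is right-scattered, then $|\lambda_ny_2^\sigma-\lambda_{n-1}y_2|\le C_n|y_2^\sigma-y_2|$ at $t_n$, since $t_n$ is a node of $y_2$. Hence $\eta$ is $C_n$-dominated on $[t_N,t_{n+1}[$.

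We now choose $(\lambda_N,\beta_N)$. With the signs on $J_n$ normalized as above, let $g(x)=\lambda_n+\beta_nx$. At $t_n$, the ratios $\eta_0/y_0$ and $\eta_1/y_1$ equal $g(-\kappa_n)$ and $g(1/y_1(t_n))$. At $t_{n+1}$, by \eqref{chord}, they are values of $g$ at points between $-\kappa_n$ and $0$. If $\eta_0\eta_1\le0$ at $t_{n+1}$, then $g$ has a zero between $-\kappa_n$ and $0$, and so
\begin{equation}\label{cone}
\eta_0\eta_1\le0\ \text{ at }t_n,\qquad|\lambda_n|\le|\beta_n|m_n .
\end{equation}
Thus the compact sets of unit vectors $(\lambda_N,\beta_N)$ for which $\eta_0\eta_1\le0$ at $t_n$ decrease with $n$. They are nonempty, because $\eta_0(t_n)$ is linear in $(\lambda_N,\beta_N)$. Take a vector in their intersection. Then \eqref{cone} holds for all $n\ge N$.

Let $G=p\cdot\eta$. We have $G(t_n)=\beta_nM_n+\lambda_nW(t_n)+\lambda_{n-1}A_2(t_n)$ and $|G(t_n)-G(t_N)|\le\varepsilon C_n$. By \eqref{cone}, \eqref{mn} and (i),
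$$
|\lambda_n|+|\beta_n|m_n\le4|\beta_nM_n|\le4|G(t_N)|+16\varepsilon C_n .
$$
Taking maxima, we get $0<C_n\le5|G(t_N)|$ for all $n$. So $\eta$ is $5|G(t_N)|$-dominated on $[t_N,+\infty[$. Lemma~\ref{lem:dom} gives $|G(t_N)|\le5\varepsilon|G(t_N)|$, a contradiction.
\end{proof}

We turn to time scales with growing graininess. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^3=2+\sqrt5$. A term $0\cdot\log0$ is read as $0$.

\begin{lemma}\label{lem:entropy}
For real $h_1,h_2,h_3$, with $h_4=h_1$,
$$
\Big|\sum_{i=1}^3\big(|h_i|-|h_{i+1}|\big)\log|h_i-h_{i+1}|\Big|\le\big(|h_1|+|h_2|+|h_3|\big)\log\varphi .
$$
\end{lemma}

\begin{proof}
Both sides are symmetric in the $h_i$. Both are absolutely homogeneous of degree one, since the coefficients of the logarithms add up to zero. Leaving aside the trivial case of three equal numbers, we may assume that $h_1\ge h_2\ge h_3$, $h_2\ge0$ and $h_1-h_3=1$. With $x=h_2-h_3$, the sum is
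$$
(1-x)\log(1-x)+\big(h_2-|h_2-x|\big)\log x .
$$
Let $h_2\ge x$. Then $\sum|h_i|\ge1+x$. Since $\varphi^{-1}+\varphi^{-2}=1$, Gibbs' inequality bounds the modulus of the sum by $(1-x)\log\varphi+x\log\varphi^2=(1+x)\log\varphi$. For $0\le h_2\le x$, both the sum and $\sum|h_i|=1+h_2$ are affine in $h_2$, so it remains to check $h_2=0$. There the modulus is $|(1-x)\log(1-x)-x\log x|\le1/e<\log\varphi$.
\end{proof}

Let $\mu_0,\mu_1,\dots$ be positive numbers with $\mu_n\ge q\mu_{n-1}$, where $q>\varphi^3$. Fix $0<\theta<1$ with $(1-\theta)q>\varphi^3$. For $N\ge1$, let $K$ be the matrix whose row $(j,n)$ is the linear form
\begin{equation}\label{rows}
\xi_{j,n}-\xi_{j,n+1}+\mu_n\xi_{j+1,n+1},\qquad0\le j<r,\quad0\le n<N .
\end{equation}
Its columns are indexed by the pairs $\nu=(j,n)\ne(r,0)$ with $0\le j\le r$ and $0\le n\le N$. The point of the next estimate is that $\theta$ does not depend on $N$. In its proof we integrate a product of left and right null vectors to a height function, a device taken from the theory of dimers \cite{KS}.

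\begin{lemma}\label{lem:matrix}
If $K\xi=0$, then, for every $\psi\in\R^{rN}$ and every row index $\iota$,
$$
\theta\,|\psi_\iota\xi_\iota|\le\sum_\nu\big|(K^\top\psi)_\nu\,\xi_\nu\big| .
$$
\end{lemma}

\begin{proof}
Let $K_s$ be obtained from $K$ by replacing the entry $1$ in position $(\iota,\iota)$ with $1+s$.

\emph{Step 1: if $|s|\le\theta$, $K_s\zeta=0$ and $(K_s^\top\chi)_\nu\zeta_\nu=0$ for all $\nu$, then $\chi_\iota\zeta_\iota=0$.}
The array $\omega_{\rho\nu}=\chi_\rho(K_s)_{\rho\nu}\zeta_\nu$ has zero row sums and zero column sums. Denote its three entries in row $(j,n)$, in the order of \eqref{rows}, by $\alpha_{j,n},\beta_{j,n},\gamma_{j,n}$, and set these equal to zero for indices out of range. Then
$$
\alpha_{j,n}+\beta_{j,n}+\gamma_{j,n}=0,\qquad\alpha_{j,n}+\beta_{j,n-1}+\gamma_{j-1,n-1}=0 .
$$
In particular, $\alpha_{j,0}=\gamma_{r-1,n}=0$. Put $h_{j,n}=\sum_{i=0}^j\alpha_{i,n}$ for $-1\le j<r$ and $0\le n\le N$. The two relations give
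\begin{equation}\label{height}
\alpha_{j,n}=h_{j,n}-h_{j-1,n},\qquad\beta_{j,n}=h_{j-1,n}-h_{j,n+1},\qquad\gamma_{j,n}=h_{j,n+1}-h_{j,n},
\end{equation}
and $h_{j,n}=0$ if $j\in\{-1,r-1\}$ or $n\in\{0,N\}$. Conversely, any $h$ with these boundary values defines, by \eqref{height}, an array with zero row and column sums.

Let $\tilde\omega$ be the array defined in this way by $|h|$. It vanishes wherever $\omega$ does. Elsewhere, $\log|\omega_{\rho\nu}|=\log|\chi_\rho|+\log|(K_s)_{\rho\nu}|+\log|\zeta_\nu|$. When we sum against $\tilde\omega$, the contributions of $\chi$ and $\zeta$ cancel, and summation by parts gives
$$
\sum_{\rho,\nu}\tilde\omega_{\rho\nu}\log|\omega_{\rho\nu}|
=\tilde\omega_{\iota\iota}\log(1+s)-\sum_{j}\sum_{0<n<N}|h_{j,n}|\log\frac{\mu_n}{\mu_{n-1}} .
$$
Let $S=\sum|h_{j,n}|$. Since $|\tilde\omega_{\iota\iota}|\le S$, the right side has modulus at least $S\log((1-\theta)q)$. Each $h_{j,n}$ occurs in at most three rows, so Lemma~\ref{lem:entropy}, applied row by row, bounds the modulus of the left side by $3S\log\varphi$. Hence $S=0$, $\omega=0$, and $\chi_\iota\zeta_\iota=0$.

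\emph{Step 2: every minor $d(s)$ of $K_s$ of size $rN$ satisfies $\theta|d'(0)|\le|d(0)|$.}
The function $d$ is affine. If the inequality fails, then $d'\ne0$ and $d(s)=0$ for some $|s|\le\theta$. For this $s$ the submatrix is singular, while its entry $(\iota,\iota)$ has a nonzero cofactor. Its adjugate is therefore of the form $\zeta\chi^\top$, where $\zeta$ and $\chi$ are right and left null vectors with $\chi_\iota\zeta_\iota\ne0$. Extending $\zeta$ by zeros, we contradict Step~1.

\emph{Step 3.}
The columns $(j,n)$ with $j<r$ and $n<N$ form a triangular matrix with unit diagonal, so $K$ has rank $rN$. Thus, for $\lambda>0$, $\|\psi\|=\sum_\nu(|\xi_\nu|+\lambda)|(K^\top\psi)_\nu|$ is a norm. It suffices to prove that $\theta|\psi_\iota\xi_\iota|\le\|\psi\|$ at the extreme points $\psi$ of its unit ball, and then to let $\lambda\to0$.

Such a $\psi$ is orthogonal to $rN-1$ linearly independent columns of $K$. Otherwise the norm would be linear near $\psi$ on a two-dimensional subspace containing $\psi$. Let $\chi(s)$ be defined by letting $\chi(s)\cdot x$ be the determinant formed by the same columns of $K_s$ and the column $x$. Then $\psi$ is a multiple of $\chi(0)$. Each $d_\nu(s)=(K_s^\top\chi(s))_\nu$ is zero or, up to sign, a minor as in Step~2, and
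$$
\sum_\nu d_\nu(s)\xi_\nu=\chi(s)^\top K_s\xi=s\,\chi_\iota(s)\xi_\iota .
$$
Differentiating at $s=0$ gives $\theta|\chi_\iota(0)\xi_\iota|\le\sum_\nu|d_\nu(0)\xi_\nu|\le\|\chi(0)\|$, as required.
\end{proof}

\begin{lemma}[Growing graininess]\label{lem:q}
In case 1(c) of Theorem~\ref{main}, \eqref{strong} holds.
\end{lemma}

\begin{proof}
Enumerate a tail of $\T$ as $\tau_0<\tau_1<\cdots$, so that $\mu_n=\mu(\tau_n)$ satisfies $\mu_n\ge q\mu_{n-1}$ with $q>\varphi^3$. Let $K$ now be the matrix \eqref{rows} with $N=\infty$. Writing $\eta_{j,n}=\eta_j(\tau_n)$ for $j<r$ and $\eta_{r,n+1}=[\eta]_r(\tau_n)$, we identify the paths on $[\tau_0,+\infty[$ with the solutions of $K\eta=0$. With $p_{j,n}=p_j(\tau_n)$, we have $(K^\top p)_{j,0}=p_{j,0}$ and $(K^\top p)_{j,n+1}=\mu_nf_j(\tau_n)$. By \eqref{green}, every path satisfies
\begin{equation}\label{partial}
\sum_{n\le k}\sum_j(K^\top p)_{j,n}\,\eta_{j,n}=(p\cdot\eta)(\tau_k).
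\end{equation}

For $m\ge0$, consider the space of arrays $F$ for which the seminorm
$$
\|F\|_m=\sum_\nu|F_\nu y_\nu|+\sum_{n\le m}\sum_j|F_{j,n}|
$$
is finite. It contains $K^\top p$. Every continuous linear functional on it has the form $F\mapsto\sum F_\nu\eta_\nu$, where $|\eta_{j,n}|\le C|y_{j,n}|$ for $n>m$. Suppose that the functional annihilates $K^\top\psi$ for all finitely supported $\psi$. Then $\eta$ is a path, $C$-dominated on $[\tau_m,+\infty[$. By Lemma~\ref{lem:dom} and \eqref{partial}, the functional annihilates $K^\top p$ too. By the Hahn--Banach theorem, $\|K^\top(p-\psi)\|_m$ can be made arbitrarily small with finitely supported $\psi$.

Given $\varepsilon>0$, fix a finitely supported $\hat\psi$ with $\|K^\top(p-\hat\psi)\|_0<\varepsilon$. Let $m$ lie beyond its support, and take finitely supported $\psi^i$ with $\|K^\top(p-\psi^i)\|_m\to0$. By triangularity, $\psi^i_{j,m}\to p_{j,m}$. Apply Lemma~\ref{lem:matrix}, with $N$ large enough, to $\xi=y$, $\psi=\psi^i-\hat\psi$ and $\iota=(j,m)$. As $i\to\infty$, we obtain $\theta|A_j(\tau_m)|\le\varepsilon$.
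\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{sec:proof}

As is classical for infinite horizons \cite{Halkin}, the Euler--Lagrange equation comes from variations with bounded support. Let the path $\eta$ vanish at $a$ and for large $t$. The function
$$
\varepsilon\mapsto\int_a^{+\infty}\big(L(t,u+\varepsilon[\eta])-L(t,u)\big)\Delta t
$$
is differentiable and, by weak maximality, has a maximum at $0$. Hence $\int_a^{+\infty}f\cdot[\eta]\,\Delta t=0$, and Lemma~\ref{lem:fund} gives \eqref{EL}.

Now assume $(B)$. The sum of the $A_j$ tends to zero by \eqref{sum}. This proves 1(a) for $r=1$, and Lemma~\ref{lem:two} proves it for $r=2$. Case 1(b) is item~2 of Lemma~\ref{lem:mono} with $m=r$, and 1(c) is Lemma~\ref{lem:q}.

Case 2(a) is contained in item~3 of Lemma~\ref{lem:mono}. Case 2(b) follows from 2(a) and Lemma~\ref{lem:three}. In case 2(c), either $y_j$ has arbitrarily large zeros, at which $A_j=0$, or it is of constant sign for large $t$, and item~3 of Lemma~\ref{lem:mono} applies. \qed

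\subsection{Remarks and Corollaries}\label{sec:remarks}

Condition $(B)$ can be verified without knowing the maximizer.

\begin{corollary}\label{cor:apriori}
Suppose that, for a constant $C>0$ and an integrable $b_0\ge0$,
\begin{equation}\label{elastic}
\sum_{j=0}^r|v_jL_j(t,v)|\le C|L(t,v)|+b_0(t)\quad\text{for all }t,v .
\end{equation}
Then $(B)$ holds for every path along which $|L|$ is integrable. If, moreover, $L(t,v)\le b_0(t)$ and $|L(\cdot,0)|$ is integrable, then every weak maximizer satisfies $(B)$, so that all of Theorem~\ref{main} applies to it.
\end{corollary}

\begin{proof}
Take $\delta=1/2$, let $\varepsilon$ and $v$ be as in $(B)$, and put $g(s)=L(t,u+s(v-u))$ for $0\le s\le1$. Along this segment the $j$th argument has modulus at least $|u_j|/2$. So \eqref{elastic} gives $|g'|\le2\varepsilon(C|g|+b_0)$. By Gronwall's inequality, $(B)$ holds with $b=2e^C(C|L(t,u)|+b_0)$.

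For the second statement, item~1 of Lemma~\ref{lem:fund} shows that some path with the prescribed initial value vanishes for large $t$. Its integral converges. Hence a weak maximizer has $\limsup_{T}\int_a^TL(t,u)\Delta t>-\infty$. Since $L\le b_0$, the function $|L(t,u)|$ is integrable.
\end{proof}

The corollary covers
$$
L=-\sum_{j=0}^r w_j(t)\,|v_j-d_j(t)|^{\gamma_j},\qquad\gamma_j>1,
$$
for any measurable, locally bounded $w_j\ge0$ and $d_j$ such that $w_j|d_j|^{\gamma_j}$ is integrable. For $d_j=0$ there is thus no restriction on the growth or the oscillation of the weights. Both examples of \cite{MT} are of this type, up to a term that depends only on $t$ and does not affect weak maximality.

\begin{remark}\label{rem:dictionary}
In \cite{MT} the Lagrangian depends on $x^{\sigma^{r-j}\Delta^j}$, $0\le j\le r$, and $\sigma(t)=a_1t+a_0$ with $a_1>0$ if $r\ge2$. Since then $g^{\sigma\Delta}=a_1g^{\Delta\sigma}$, the functions
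$$
y_j=a_1^{j(j+1)/2}\,x^{\sigma^{r-1-j}\Delta^j}
\quad\text{form a path, with}\quad
[y]_j=a_1^{j(j-1)/2}\,x^{\sigma^{r-j}\Delta^j}.
$$
So their problem is \eqref{problem} after a constant rescaling of the arguments of $L$, which does not affect $(B)$. Under their smoothness assumptions, \eqref{EL} gives
$$
\sum_{j=0}^r(-1)^jf_j^{\Delta^j}=0,\qquad p_j=\sum_{i=0}^{r-1-j}(-1)^if_{j+1+i}^{\Delta^i}.
$$
The first identity is their Euler--Lagrange equation, and $A_{r-k}$ is the expression in their $k$th transversality condition.

Theorem~\ref{main} also holds for maximizers in their smaller class $C_{rd}^{2r}$. Indeed, in their setting every variation used above is a linear combination of $y$, of paths with smooth control and, when $\T$ has a discrete tail, of paths whose control is supported in such a tail. All of these belong to that class.
\end{remark}

\begin{remark}\label{rem:MT}
The three hypotheses of \cite[Theorem~3.1]{MT} are used in \cite[\S3.2]{MT} to obtain $\liminf_T\int_a^Tf\cdot[\eta]\,\Delta t=0$ for every variation $\eta$. By \eqref{EL}, which does not need $(B)$, this says that $\liminf p\cdot\eta=0$.

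Suppose that $p(T_n)\ne0$ along a sequence $T_n\to+\infty$. The map $\Lambda$ in Lemma~\ref{lem:fund} remains onto, by the same proof, when restricted to controls supported beyond any given time. By \eqref{steer}, a path with smooth control and $\eta(a)=0$ can therefore take arbitrary values along a sufficiently sparse subsequence of $(T_n)$. Choosing $p\cdot\eta=-1$ there gives a contradiction.

Thus those hypotheses imply that $p=0$, and hence $f=0$, for all large $t$. This recovers the conclusion of \cite{MT} in the form $A_j\equiv0$ for large $t$. It also shows that they exclude every maximizer along which the gradient of $L$ is not eventually zero.
\end{remark}

\section{Illustrative Examples}\label{sec:examples}

In this section $a=0$. The first example shows why $(B)$ lets the arguments vary independently.

\begin{ex}\label{ex:hom}
On $\T=\R$, take $r=2$ and
$$
L=-\tfrac12\big((x'-x)^2+(x''-x')^2\big),\qquad x(0)=0,\quad x'(0)=1 .
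$$
With $g=x'-x$ we have $\int_0^T(g^2+g'^2)\,dt\ge1-g(T)^2$. Hence $\int_0^{+\infty}(g^2+g'^2)\,dt\ge1$, with equality for $g=e^{-t}$. So $x=\sinh t$ is a maximizer. Since $L$ is homogeneous, the inequality in $(B)$ holds for those $v$ that are multiples of $u(t)$. However, $p=(-e^{-t},e^{-t})$, so $A_0\to-1/2$ and $A_1\to1/2$.
\end{ex}

The examples for Theorem~\ref{sharp} rest on the following construction.

\begin{lemma}\label{lem:realize}
Let $\T=\Z$ or $\T=\R$, let $y$ be a path, and put $u=[y]$. Let $\psi^1,\psi^2,\dots$ be $\R^r$-valued functions with compact supports in $]0,+\infty[$, only finitely many of which meet any bounded interval. If $\T=\R$, let $y$ and the $\psi^n$ be smooth. Suppose that
\begin{equation}\label{summable}
\sum_n\sum_{j=0}^r\int_0^{+\infty}|(D\psi^n)_j\,u_j|\,\Delta t<+\infty .
\end{equation}
Then there is a Lagrangian \eqref{quad}, smooth if $\T=\R$, for which $y$ is the unique weak maximizer with initial value $y(0)$, the value is finite, $(B)$ holds, and $p=\sum_n\psi^n$.
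\end{lemma}

\begin{proof}
Put $p=\sum_n\psi^n$ and $f=Dp$. By approximation from above, choose positive functions $G_j\ge\sum_n|(D\psi^n)_j|$ and $U_j\ge|u_j|$, smooth if $\T=\R$, such that $G_jU_j$ is integrable. Set $w_j=G_j/U_j$ and $d_j=u_j+f_j/w_j$. Then $|L(t,u)|\le\sum_jG_jU_j$ and
\begin{equation}\label{increment}
L(t,u+h)-L(t,u)=f\cdot h-\frac12\sum_jw_jh_j^2 .
\end{equation}
So $L_j(t,u)=f_j$, and $(B)$ holds with $\delta=1$ and $b=2\sum_jG_jU_j$.

Let $\eta\ne0$ be a path with $\eta(0)=0$, and put $h=[\eta]$. Note that $G_j|h_j|\le\frac14w_jh_j^2+G_jU_j$. If $\sum_jw_jh_j^2$ is not integrable, the integral of \eqref{increment} therefore tends to $-\infty$. Otherwise each $G_j|h_j|$ is integrable, and dominated convergence and \eqref{green} give
$$
\int_0^{+\infty}f\cdot h\,\Delta t=\sum_n\int_0^{+\infty}(\psi^n\cdot\eta)^\Delta\Delta t=0 .
$$
In both cases the integral of \eqref{increment} has a strictly negative limit. Thus $y$ is a weak maximizer and $y+\eta$ is not.
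\end{proof}

On $\Z$, a sequence $y_0$ generates a path of order four through $y_{j+1}(t)=y_j(t)-y_j(t-1)$. Defining $y_4$ by the same rule, we have $u_j(t)=y_j(t+1)$ for $0\le j\le4$.

\begin{ex}\label{ex:Z1}
Let $\T=\Z$ and $r=4$. Let $y$ have period $4$, and let $\psi$ vanish outside the following table:
$$
\begin{array}{c|rrrr}
t&0&1&2&3\\\hline
y_0&0&1&0&-1\\
y_1&1&1&-1&-1\\
y_2&2&0&-2&0\\
y_3&2&-2&-2&2\\
y_4&0&-4&0&4
\end{array}
\qquad\qquad
\begin{array}{c|rrrr}
t&0&1&2&3\\\hline
\psi_0&-1&-1&1&1\\
\psi_1&0&1&2&1\\
\psi_2&0&0&-1&1\\
\psi_3&0&0&0&1
\end{array}
$$
The supports of $(D\psi)_0,\dots,(D\psi)_4$ are $\{-1,1,3\}$, $\emptyset$, $\{2\}$, $\emptyset$, $\{3\}$. The functions $u_0$ and $u_4$ vanish at odd $t$, and $u_2$ vanishes at even $t$. Hence, for $\psi^n=n\psi(\cdot-2n)$, every term of \eqref{summable} is zero. We get $p_1(t)=t-2$, and so $|A_1(t)|=t-2$, for $t\ge2$.
\end{ex}

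\begin{ex}\label{ex:Z2}
Again let $\T=\Z$ and $r=4$. Let $y$ have period $8$, and let $\psi$ vanish outside the following table:
$$
\begin{array}{c|rrrrrrrrr}
t&0&1&2&3&4&5&6&7&8\\\hline
y_0&-3&0&4&7&7&4&0&-3&-3\\
y_1&0&3&4&3&0&-3&-4&-3&0\\
y_2&3&3&1&-1&-3&-3&-1&1&3\\
y_3&2&0&-2&-2&-2&0&2&2&2\\
y_4&0&-2&-2&0&0&2&2&0&0\\\hline
\psi_0&0&6&6&6&6&6&6&6&6\\
\psi_1&1&1&-5&-11&11&5&-1&-7&6\\
\psi_2&0&-1&-2&3&14&3&-2&-1&6\\
\psi_3&0&0&1&3&0&0&-3&-1&0
\end{array}
$$
The supports of $(D\psi)_0,\dots,(D\psi)_4$ are $\{0,8\}$, $\{-1,3,7\}$, $\emptyset$, $\{4,8\}$, $\{2,3,6,7\}$, and each $u_j$ vanishes on the corresponding set. For $\psi^n=n\psi(\cdot-8n)$, every term of \eqref{summable} is zero, while $|A_2|\ge n$ on $[8n+1,8n+8]$.
\end{ex}

The last example uses a classical singular problem of Birkhoff interpolation \cite{LJR}: the nonzero quadratic $x=t^2-1$ satisfies $x(-1)=x'(0)=x(1)=0$.

\begin{ex}\label{ex:R}
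Let $\T=\R$ and $r=3$. Take a smooth $y_0$ equal to $(t-5n)^2-1$ on $[5n-2,5n+2]$ for each $n\ge1$, so that $u_3=0$ on these intervals. Let
$$
\psi(t)=\Big(1,\ (1-|t|)\operatorname{sgn}t,\ \tfrac12(1-|t|)^2\Big)\quad\text{for }|t|\le1,\qquad\psi(t)=0\quad\text{otherwise}.
$$
In the sense of distributions, $D\psi=(\delta_{-1}-\delta_1,\,2\delta_0,\,0,\,\psi_2)$, where $\delta_s$ is the unit mass at $s$. Let $\psi^n$ be the convolution of $(-1)^nn\,\psi(\cdot-5n)$ with a nonnegative mollifier supported in $\{|t|\le n^{-3}/4\}$. Since $u_0(5n\pm1)=u_1(5n)=0$, the $n$th term of \eqref{summable} is $O(n^{-2})$, and Lemma~\ref{lem:realize} applies. At $t=5n+\frac12$,
$$
(A_0,A_1,A_2)=(-1)^nn\Big(\big(-\tfrac34,\tfrac12,\tfrac14\big)+o(1)\Big).
$$
\end{ex}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Take one of the last three examples, of order $r_0$, and let $r\ge r_0$ and $0\le i\le r-r_0$. Place the components of its path in positions $i,\dots,i+r_0-1$ of a path of order $r$. The lower components are obtained by integration, and the higher ones by differentiation on $\R$ or by backward differences on $\Z$. Place the components of each $\psi^n$ in the same positions, with zeros elsewhere. The sum \eqref{summable} is unchanged, so Lemma~\ref{lem:realize} applies, and the new $A_{i+j}$ is the old $A_j$.

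In item~1, Example~\ref{ex:Z1} thus gives $1\le k\le r-3$, and Example~\ref{ex:Z2} gives $k=r-2$. In item~2, Example~\ref{ex:R} gives every $k$.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

We have obtained separate transversality conditions of the type introduced in \cite{MT}, on arbitrary time scales unbounded above, under the loss bound $(B)$. With this hypothesis, the limits \eqref{strong} are necessary on all time scales exactly when $r\le2$, and the $r$ conditions \eqref{weak} are necessary on all time scales exactly when $r\le3$. The sequence of times in \eqref{weak} may depend on $j$.

For $r\ge4$ the answer depends on the time scale. On $\R$ all $r$ conditions \eqref{weak} are necessary, on $\Z$ only the first and the last are, and on $q^{\mathbb{N}_0}$ with $q>2+\sqrt5$ even \eqref{strong} is necessary. We do not claim that $2+\sqrt5$ is the best constant, and we have not classified the remaining time scales.

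\end{document}
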